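\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs, tikz}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{A Sharp Threshold for Clustering\\ with Proportionality as a Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Fain, Lyu, and Munagala showed that if some proportionally fair clustering has $k$-median cost $c$, then an approximately proportional clustering of cost $O(c)$ can be found efficiently. We determine how much fairness such an algorithm must give up. With arbitrary feasible centers, the answer is a factor of exactly $2+\sqrt5$. For any smaller factor it is NP-hard to achieve cost even $2^nc$. At $2+\sqrt5$ a polynomial approximation to the cost is possible, and it becomes a constant approximation if the fairness factor and the coalition size are relaxed by arbitrarily small constants. When the benchmark is only $\rho$-proportional, the threshold is $\rho+1+\sqrt{(\rho+1)^2+1}$. Without relaxing the coalition size, we obtain constant cost approximation with fairness factor $2\rho+3.4$, in place of the original $27\rho+28$. The coefficient $2$ is optimal even when the feasible centers are the data points.
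\end{abstract}

\section{Introduction}
\label{sec:introduction}
A clustering of $n$ points with $k$ centers is proportional if no $n/k$ of the points can agree on a center that all of them would like better. Chen, Fain, Lyu, and Munagala~\cite{CFLM} introduced this notion and showed that a greedy algorithm always satisfies it up to a factor of $1+\sqrt2$ in distance. That algorithm pays no attention to total cost, so they also posed a constrained problem: among proportional clusterings, find one that minimizes the $k$-median objective. Their solution comes within a factor of $8$ of the optimal cost, but its fairness factor is $55$. We ask how much of the distance between $1+\sqrt2$ and $55$ is unavoidable.

To see why the constrained problem is the harder one, consider a region with one city and many remote villages, in which $k$ clinics are to be built. Leaving out a village is enormously expensive, so every cheap plan puts a clinic in each village. The city is left with fewer clinics than its share of the population would suggest. It may still be possible to place them so that no $n/k$ residents have a common complaint. But the greedy algorithm relies on having a clinic to spend on every $n/k$ residents, and that is no longer available. A single well placed clinic must now answer the complaints of several disjoint groups. We find the exact loss in fairness at which this placement problem becomes tractable.

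\subsection{Preliminaries and Definition of the Problem}
We use the model of~\cite{CFLM}. There is a set $\N$ of $n$ points, a set $\M$ of $m\ge k$ feasible centers, and a symmetric, rational distance $d$ on $\N\cup\M$ that obeys the triangle inequality. Several points may share a location. A clustering is a set $X\subseteq\M$ of at most $k$ centers; adding centers to reach exactly $k$ harms none of our guarantees. Write
\[
D_i(X)=\min_{x\in X}d(i,x),\qquad \cost(X)=\sum_{i\in\N}D_i(X),\qquad q=\lceil n/k\rceil .
\]

\begin{definition}[\cite{CFLM}]
Let $\tau\ge1$. Given $X$, a point $i$ \textbf{$\tau$-prefers} $y\in\M$ if $\tau\cdot d(i,y)<D_i(X)$. The clustering $X$ is \textbf{$\tau$-proportional} if every $y\in\M$ is $\tau$-preferred by fewer than $q$ points. It is \textbf{$\tau$-proportional to $(1+\epsilon)$-deviations} if every $y\in\M$ is $\tau$-preferred by fewer than $(1+\epsilon)n/k$ points.
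\end{definition}

Throughout, $\rho\ge1$ is a fixed rational. An algorithm is promised that a $\rho$-proportional clustering exists, and $c$ denotes the least cost of such a clustering. The goal is a $\tau$-proportional clustering of cost at most $\beta c$. We call $\tau$ the \emph{fairness factor} and $\beta$ the \emph{cost factor}. Put
\[
\lambda=\rho+1,\qquad \sigma(\rho)=\lambda+\sqrt{\lambda^2+1}.
\]
Thus $\sigma(1)=2+\sqrt5\approx4.236$, and $2\rho+2<\sigma(\rho)<2\rho+2.25$ in general.

\subsection{Results and Outline}
In Section~\ref{sec:hardness} we prove our main result, Theorem~\ref{thm:hard}: unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm has a fairness factor below $\sigma(\rho)$, even with an exponential cost factor. This remains true when $n/k$ is a constant, and when only $(1+\epsilon)$-deviations are ruled out for a small constant $\epsilon$. The construction uses the general model, in which $\M$ is arbitrary. The constrained algorithm of~\cite{CFLM} assumes $\N\subseteq\M$, so we also prove a lower bound of $2\rho+1$ for $\N=\M$.

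In Section~\ref{sec:algorithms} we show that Theorem~\ref{thm:hard} is tight. The fairness factor $\sigma(\rho)$ itself is achievable with cost factor $3n$. The factor $\sigma(\rho)+\epsilon$ is achievable with a constant cost factor, either for $(1+\epsilon)$-deviations or for bounded $n/k$. Finally, $2\rho+3.4$ is achievable with a constant cost factor and no further qualification. All three algorithms allow arbitrary $\M$. Table~\ref{tab:results} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
 & Fairness factor & At $\rho=1$ & Cost factor & Setting\\
\midrule
\cite{CFLM} & $27\rho+28$ & $55$ & $8$ & $\N\subseteq\M$\\
\cite{CFLM} with~\cite{VY} & $3\rho+4$ & $7$ & $7.081+\epsilon$ & $\N=\M$\\
\midrule
Theorem~\ref{thm:hard} (NP-hard) & below $\sigma(\rho)$ & below $2+\sqrt5$ & any & also for $(1+\epsilon)$-deviations\\
Theorem~\ref{thm:equal} (NP-hard) & below $2\rho+1$ & below $3$ & any & $\N=\M$\\
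\midrule
Theorem~\ref{thm:attain} & $\sigma(\rho)$ & $2+\sqrt5$ & $3n$ & \\
Corollary~\ref{cor:constant} & $\sigma(\rho)+\epsilon$ & $2+\sqrt5+\epsilon$ & $O(n/(k\epsilon))$ & \\
Corollary~\ref{cor:constant} & $\sigma(\rho)+\epsilon$ & $2+\sqrt5+\epsilon$ & $O(1/\epsilon^2)$ & $(1+\epsilon)$-deviations\\
Theorem~\ref{thm:exact} & $2\rho+3.4$ & $5.4$ & $O(1)$ & \\
\bottomrule
\end{tabular}
\caption{Bounds for $k$-median subject to proportionality. Hidden constants depend on $\rho$.}
\label{tab:results}
\end{table}

\subsection{Related Work}
\textbf{Proportional Clustering.} Most work following~\cite{CFLM} concerns proportionality without a cost objective. Micha and Shah~\cite{MS} study particular metrics. Cookson, Deltl, and Oh show that a fairness factor below $2.1508$ can be impossible~\cite{CDO1}, and that the factor $2$ is always possible when $\N\subseteq\M$~\cite{CDO2}. The number $2+\sqrt5$ has appeared before, for a different problem: Kalayc{\i}, Kempe, and Kher~\cite{KKK} and Kellerhals and Peters~\cite{KP2} encounter it for algorithms that see only rankings of the centers. In our problem all distances are known, and the obstacle is computational. We know of no earlier hardness result for the fairness factor in the constrained problem.

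\textbf{Individual Fairness.} The closest algorithmic work requires each point to have a center within a prescribed radius~\cite{JKL,MV,VY}. Lemma~1 of~\cite{CFLM} translates between such constraints and proportionality, losing an additive $1$ in each direction (see also~\cite{KP1}). Combined with the algorithm of Vakilian and Yal\c{c}{\i}ner~\cite{VY}, which stretches radii by a factor of $3$, it gives fairness factor $3\rho+4$. This is the best previous guarantee that we know in general metrics. Dabas, Khuller, and Maiti~\cite{DKM} show by a reduction from set cover that $3$ is the threshold for radius constraints in facility location. Our algorithms do not pass through radius constraints.

\textbf{Techniques.} Our gadget is cyclic, like the nonexistence example of~\cite{CFLM}, and we use remote points to absorb centers as in their Example~1. The problem we reduce from is a promise satisfiability problem of the kind studied in~\cite{AGH,BWZ}, and its hardness follows from a standard long code argument. On the algorithmic side, we borrow greedy selection of disjoint sets from~\cite{HS,Plesnik}, the reduction to matroid median from~\cite{VY}, and the use of a rounding procedure as a separation oracle from~\cite{CFLP}. Lemma~\ref{lemma:reach} extends the two-point argument behind the $1+\sqrt2$ bound of~\cite{CFLM}.

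\section{Hardness of Proportionality as a Constraint}
\label{sec:hardness}
We start with the lower bounds. In this section, $\beta(n)\ge1$ is any rational valued function computable in time polynomial in $n$, such as $2^n$.

\begin{theorem}
\label{thm:hard}
There is an absolute constant $q$ such that the following holds for every $1\le\tau<\sigma(\rho)$. Given an instance with $n=qk$ and a number $K$, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item[(i)] Some $\rho$-proportional clustering has cost at most $K$.
\item[(ii)] For every clustering of cost at most $\beta(n)K$, some center is $\tau$-preferred by at least $q+1$ points.
\end{enumerate}
\end{theorem}

Cost and proportionality can be checked in polynomial time, so an algorithm with fairness factor $\tau$ and cost factor $\beta(n)$ would tell the two cases apart. It would do so even if it only ruled out $(1+1/q)$-deviations.

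The construction is built from triples of coalitions arranged in a cycle. Each triple needs two centers, whether the factor to be met is $\rho$ or $\tau$. To meet $\rho$, we spend one center between two of the coalitions, and the other is free to help the rest of the instance at one of three positions. A clustering that only has to meet $\tau$ can help at two of the three positions, but never at all three. We therefore need a problem that stays hard when each variable may take two of its three values.

\subsection{A Promise Problem with Three Values}
Let $V$ be a set of variables. A \emph{literal} is a pair $(v,e)\in V\times\Z_3$, and a \emph{clause} is a nonempty set of literals. For $\alpha:V\to\Z_3$, let $L_\alpha=\{(v,\alpha(v)):v\in V\}$.

\begin{lemma}
\label{lemma:promise}
There is a constant $\Delta\ge1$ such that, for systems in which each clause has at most $\Delta$ literals and each literal lies in at most $\Delta$ clauses, it is NP-hard to distinguish between two cases:
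\begin{itemize}
\item \textsc{Yes}: there is an $\alpha$ such that every clause meets $L_\alpha$.
\item \textsc{No}: for every $\alpha$, some clause is contained in $L_\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
An instance of Label Cover is a bipartite graph, an alphabet $\Sigma$, and a nonempty relation $R_{uu'}\subseteq\Sigma^2$ for each edge $uu'$. For some constant alphabet and constant bound on the degree, it is NP-hard to distinguish instances in which a labeling of the vertices satisfies every edge from those in which no labeling satisfies more than $1/5$ of the edges~\cite{ALMSS,Raz,Feige}.

Create a variable $(u,f)$ for each vertex $u$ and each function $f:\Sigma\to\Z_3$. For a label $b$, let $L(u,b)$ be the set of literals $((u,f),f(b))$ as $f$ varies. For each edge $uu'$, consider every way of choosing one literal from $L(u,b)\cup L(u',b')$ for each $(b,b')\in R_{uu'}$, and make the chosen literals a clause. Clause sizes and numbers of occurrences are bounded by a constant.

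Suppose the labeling $u\mapsto b_u$ satisfies every edge, and let $\alpha(u,f)=f(b_u)$. In each clause of the edge $uu'$, the literal chosen for $(b_u,b_{u'})$ lies in $L_\alpha$. This is the \textsc{Yes} case.

Now suppose the \textsc{No} case fails, so some $L_\alpha$ contains no clause. Call $b$ \emph{alive} at $u$ if $L(u,b)\cap L_\alpha=\emptyset$. At most two labels are alive at $u$: any three labels are mapped onto $\Z_3$ by some $f$, and one of them is mapped to $\alpha(u,f)$. Each relation $R_{uu'}$ contains a pair of alive labels, since otherwise we could choose a literal of $L_\alpha$ for every pair and obtain a clause inside $L_\alpha$. Choosing alive labels independently and uniformly satisfies each edge with probability at least $1/4$. Hence some labeling satisfies more than $1/5$ of the edges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Fix a rational $\theta$ with $\max\{\tau,2\lambda\}<\theta<\sigma(\rho)$, and set $a=\lambda/(\theta-\rho)$ and $h=\theta-\lambda$. Since $(\theta-\rho)(\theta-\rho-2)=(\theta-\lambda)^2-1<\lambda^2$, we have $\theta-\rho-2<\lambda a$. Therefore
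\begin{equation}
\label{eq:parameters}
\rho a+\lambda=\theta a,\qquad \theta<1+\lambda+\lambda a,\qquad \lambda<h<1+\lambda a,\qquad \tfrac12<a<1.
\end{equation}
The bound $a>1/2$ holds because the third relation gives $\lambda a>\rho\ge\lambda/2$.

\subsubsection{Step 1: The Construction}
Take a system from Lemma~\ref{lemma:promise}, and let
\[
\omega=2\Delta+2,\qquad q=3\omega(\Delta+1)+1,\qquad k_0=2|V|.
\]
A \emph{group} is a literal or a clause. Each group $u$ has a \emph{site} $y_u$. For each literal $(v,e)$ we also create two \emph{ports} $z_{v,e}$ and $t_{v,e}$. The sites and ports are the feasible centers. They are joined by the following \emph{skeleton} edges, shown in Figure~\ref{fig:gadget}.
\begin{itemize}
\item \emph{Short} edges, of length $\lambda a$, join $y_{v,e}$ to $z_{v,e}$ and to $t_{v,e}$.
\item \emph{Long} edges, of length $\lambda$, join $y_{v,e}$ to $z_{v,e-1}$, and join the site $y_C$ of a clause $C$ to $t_{v,e}$ for each $(v,e)\in C$.
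\end{itemize}
The \emph{ports of} $u$ are the neighbors of $y_u$. The short edges form components $G_{v,e}=\{y_{v,e},z_{v,e},t_{v,e}\}$, which we call \emph{blocks}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[site/.style={circle,fill=black,inner sep=2pt},port/.style={rectangle,draw,fill=white,inner sep=2.5pt}]
\node[site,label=below:$y_{v,0}$] (y0) at (90:1.6) {};
\node[port,label=right:$z_{v,0}$] (z0) at (43:1.6) {};
\node[site,label=left:$y_{v,1}$] (y1) at (-30:1.6) {};
\node[port,label=below:$z_{v,1}$] (z1) at (-77:1.6) {};
\node[site,label=right:$y_{v,2}$] (y2) at (210:1.6) {};
\node[port,label=left:$z_{v,2}$] (z2) at (163:1.6) {};
\node[port,label=right:$t_{v,0}$] (t0) at (90:2.85) {};
\node[port,label=below:$t_{v,1}$] (t1) at (-30:2.85) {};
\node[port,label=below:$t_{v,2}$] (t2) at (210:2.85) {};
\node[site,label=below:$y_C$] (c) at (4.4,-1.425) {};
\draw[very thick] (t0)--(y0)--(z0) (t1)--(y1)--(z1) (t2)--(y2)--(z2);
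\draw[dashed] (z0)--(y1) (z1)--(y2) (z2)--(y0) (t1)--(c);
\end{tikzpicture}
\caption{The skeleton for a variable $v$ and a clause $C\ni(v,1)$. Short edges are solid and long edges are dashed.}
\label{fig:gadget}
\end{figure}

Each group $u$ has a set $S_u$ of $q+1$ points, of two kinds.
\begin{itemize}
\item \emph{Connectors.} A skeleton edge from $y_u$ to a port $p$ has length $\lambda\delta$ with $\delta\in\{a,1\}$. Subdivide it at distance $\delta$ from $y_u$ and $\rho\delta$ from $p$. At the new vertex, place $\omega$ points if $u$ is a literal and $2$ points if $u$ is a clause. We say that these points are \emph{next to} $p$.
\item \emph{Hub points.} The remaining points of $S_u$ are placed at a new vertex, the \emph{hub} of $u$. It is joined to $y_u$ by an edge of length $1$, and to each port of $u$ by an edge of length $h$.
\end{itemize}
Distances are shortest path distances. Since $h>\lambda$, passing through a hub never shortens a path between two other vertices. Each group has at most $3\omega$ connectors.

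\subsubsection{Step 2: Completeness}
\begin{claim}
\label{claim:yes}
In the \textsc{Yes} case there is a set $X$ of $k_0$ centers such that $D_i(X)\le2\lambda$ for all $i$, and every center is $\rho$-preferred by fewer than $q$ points.
\end{claim}
\begin{proof}
Open $t_{v,\alpha(v)}$ and $z_{v,\alpha(v)+1}$ for each variable $v$. The first is a port of $(v,\alpha(v))$, and the second is a port of the other two literals of $v$. Every clause meets $L_\alpha$, so every group has an open port. Hence $D_i(X)\le h$ for a hub point, and $D_i(X)\le\delta+\lambda$ for a connector on an edge of length $\lambda\delta$. Both bounds are at most $2\lambda$.

A hub point of $u$ can reach a center other than $y_u$ only through a port of $u$, which takes distance at least $\min\{h,1+\lambda a\}=h$. It can therefore $\rho$-prefer only $y_u$.

Consider a connector of $u$ next to $p$. It travels at least $\delta$ to reach either end of its edge. A path of length less than $\delta+\lambda$ can then use no long edge and, as $a>1/2$, at most one short edge. So the connector can $\rho$-prefer only $y_u$, a port of $u$, or the site in the block of $p$. Moreover, if $p$ is open then $D_i(X)\le\rho\delta=\rho\, d(i,y_u)$, and the connector does not $\rho$-prefer $y_u$. We now count the points that $\rho$-prefer each kind of center.
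\begin{itemize}
\item A port belongs to at most $\Delta+1$ groups and attracts only their connectors. These number at most $3\omega(\Delta+1)=q-1$.
\item A site $y_C$ attracts only points of $S_C$, and it misses the two that are next to an open port. This leaves at most $q-1$.
\item A site $y_{v,e}$ attracts at most $q+1-\omega$ points of its own group, and at most $2\Delta$ clause connectors next to $t_{v,e}$. The only other candidates are the connectors of $(v,e+1)$ next to $z_{v,e}$. They are at distance $\rho+\lambda a$ from $y_{v,e}$. The other two edges of their group are short, so they have $D_i(X)\le\max\{\rho,1+\lambda a\}\le\rho+\lambda a$ and are not attracted. The total is at most $q+1-\omega+2\Delta=q-1$.\qedhere
\end{itemize}
\end{proof}

\subsubsection{Step 3: Soundness}
\begin{claim}
\label{claim:no}
In the \textsc{No} case, for every set $X$ of at most $k_0$ centers there is a group $u$ such that $D_i(X)\ge\theta\, d(i,y_u)$ for all $i\in S_u$.
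\end{claim}
\begin{proof}
Suppose first that $X$ misses two of the three blocks of some variable $v$. We can write these as $G_{v,e-1}$ and $G_{v,e}$. Take $u=(v,e)$. Leaving a block requires a long edge, so $z_{v,e}$ and $t_{v,e}$ are at distance at least $\lambda$ from $X$. All skeleton neighbors of $y_{v,e}$ and of $z_{v,e-1}$ lie in the two missed blocks. A path from either of these vertices to $X$ therefore has at least two edges, one of them long, and has length at least $\lambda+\lambda a$. Using~\eqref{eq:parameters}, we obtain the following bounds.
\begin{center}
\begin{tabular}{|l||c|l|}
\hline
Point $i\in S_u$ & $d(i,y_u)$ & Lower bound on $D_i(X)$\\ \hline\hline
connector on a short edge & $a$ & $\min\{\rho a+\lambda,\ a+\lambda+\lambda a\}=\theta a$\\ \hline
connector on the long edge & $1$ & $1+\lambda+\lambda a>\theta$\\ \hline
hub point & $1$ & $\min\{h+\lambda,\ 1+\lambda+\lambda a\}=\theta$\\ \hline
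\end{tabular}
\end{center}

Otherwise, $X$ meets at least two blocks of every variable. Since $|X|\le2|V|$, it meets exactly two, and it contains no clause site. Let $G_{v,\alpha(v)}$ be the block of $v$ that it misses. In the \textsc{No} case, some clause $C$ is contained in $L_\alpha$. Take $u=C$. Each port of $C$ lies in a missed block, and its skeleton neighbors are the site of that block and clause sites. As before, it is at distance at least $\lambda+\lambda a$ from $X$. A point $i\in S_C$ has $d(i,y_C)=1$, and it can reach $X$ only through a port of $C$, which is at distance at least $1$. Thus $D_i(X)\ge1+\lambda+\lambda a>\theta$.
\end{proof}

\subsubsection{Step 4: Enforcing the Budget}
\label{sec:budget}
So far $q$ and $k_0$ are unrelated. Let $n_0$ be the number of points constructed above, and set
\[
k=k_0+n_0,\qquad n=qk,\qquad K=2\lambda n_0,\qquad \Lambda=\beta(n)K+3\lambda .
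\]
Add $n_0$ isolated vertices, each a feasible center. Distribute $n-n_0\ge n_0$ new points among them, with at least one on each. Replace every distance, finite or not, by its minimum with $\Lambda$. This preserves the triangle inequality. Since $\Lambda>3\lambda>\theta$, it also preserves both claims. The instance has polynomial size, and $n/k=q$.

In the \textsc{Yes} case, open the centers from Claim~\ref{claim:yes} and all the isolated vertices. The new points are at distance $0$ from a center, and no old point $\rho$-prefers an isolated vertex. This clustering is $\rho$-proportional and costs at most $K$.

In the \textsc{No} case, a clustering of cost at most $\beta(n)K<\Lambda$ must open every isolated vertex, which leaves at most $k_0$ other centers. Claim~\ref{claim:no} gives a group $u$ with $D_i(X)\ge\theta\,d(i,y_u)>\tau\,d(i,y_u)$ for all $q+1$ points of $S_u$. This proves Theorem~\ref{thm:hard}. \qed

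\medskip
The objective was used only to force the isolated vertices open. Taking $K=4\lambda^2n_0$ or $K=2\lambda$ gives the same theorem for the $k$-means or $k$-center objective, respectively.

\subsection{The Special Case $\N=\M$}
The construction above relies on the fact that connectors are not feasible centers. When they are, a simpler construction comes within an additive $1.25$ of $\sigma(\rho)$.

\begin{theorem}
\label{thm:equal}
For $1\le\tau<2\rho+1$, Theorem~\ref{thm:hard} holds on instances with $\N=\M$.
\end{theorem}
\begin{proof}
It is NP-hard to decide whether a graph of maximum degree three, without isolated vertices, has a vertex cover of size $k_0$~\cite{GJS}. Make each vertex a port. Make each edge $u=\{p,p'\}$ a group, whose site is joined to $p$ and $p'$ by long edges. Let $q=50$, and form $S_u$ as before, now with $4$ connectors on each long edge and with $h=\lambda$. Put one more point on each site and each port, and let every point be a feasible center.

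Suppose that $X$ is a vertex cover. Then $D_i(X)$ is at most $\lambda$ at hubs and sites, at most $1+\lambda$ for connectors, and at most $2\lambda$ at ports. Consider a center located at the site or hub of $u$. It is at distance at least $\lambda+\rho$ from the connectors of other groups, and at least $2\lambda$ from other sites, other hubs, and ports outside $u$. None of those points $\rho$-prefers it. Neither do the $4$ connectors of $u$ next to an open port, nor the point on that port. Counting the rest of $S_u$, the point on $y_u$, and the point on the other port, it attracts at most $(q+1-4)+2=q-1$ points.

Any other center lies on the skeleton path between the two ports of some group $u$. It is at distance at least $2\ge\lambda/\rho$ from every hub, so it attracts no hub point. Any other point that it attracts is at distance less than $2\lambda$. Such a point is on a port of $u$, or in the interior of the path of one of the at most five edges that meet $u$, including $u$ itself. There are at most $2+5\cdot9<q$ such points.

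Conversely, suppose there is no vertex cover of size $k_0$, and let $|X|\le k_0$. Map a center on or next to a port to that port, and a center at the site or hub of $u$ to either port of $u$. Some edge $u=\{p,p'\}$ avoids the image. Then $X$ has no center at the site, hub, or connectors of $u$, and none at distance less than $\lambda$ from $p$ or $p'$. Each $i\in S_u$ has $d(i,y_u)=1$ and is at distance at least $\rho$ from both ports. Hence $D_i(X)\ge\rho+\lambda=2\rho+1$.

We finish as in Section~\ref{sec:budget}, making every new point a feasible center.
\end{proof}

\section{Matching Algorithms}
\label{sec:algorithms}
Our algorithms treat proportionality as an exact covering condition. Let $B(p,r)=\{j\in\M:d(p,j)\le r\}$; note that this is a set of centers. A \emph{deviation} is a pair $(S,y)$ with $S\subseteq\N$, $|S|\ge q$, and $y\in\M$. Its \emph{radius} is $r=\max_{i\in S}d(i,y)$. For a rational parameter $\eta\in(0,1/5]$, define
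\[
W(S,y)=\bigcup_{i\in S}B\big(i,\rho\,d(i,y)\big),\qquad W^+(S,y)=W(S,y)\cup B\big(y,(1+\eta)r\big).
\]
We will use four simple facts.
\begin{enumerate}
\item[(W1)] A clustering is $\rho$-proportional if and only if it meets every $W(S,y)$. This restates the definition.
\item[(W2)] $y\in W(S,y)\subseteq W^+(S,y)\subseteq B(y,\lambda r)$, by the triangle inequality.
\item[(W3)] If $W(S,y)$ and $W(S',y')$ are disjoint, then so are $S$ and $S'$. Indeed, if $i\in S\cap S'$, then whichever of $y,y'$ is closer to $i$ lies in both sets.
\item[(W4)] Given $U\subseteq\M$ and $q'\ge q$, we can find in polynomial time a deviation of least radius with $|S|=q'$ and $W(S,y)\cap U=\emptyset$, or report that none exists. For each $y$, try the $q'$ points nearest to $y$ among those with $B(i,\rho\,d(i,y))\cap U=\emptyset$. The same works for $W^+$, if we also test the ball around $y$.
\end{enumerate}

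The next lemma says what is gained by opening a center near $W^+(S,y)$. For $\mu\ge\lambda$, let
\[
\phi(\mu)=\max_{a>0}\ \min\{\rho+\mu/a,\ 1+\mu+\lambda a\}.
\]
It follows from this formula that $\phi(\kappa\mu)\le\kappa\,\phi(\mu)$ for $\kappa\ge1$. The two terms agree at the maximum, so $\phi(\mu)$ is the larger root of $(\phi-\rho)(\phi-1-\mu)=\lambda\mu$. In particular,
\begin{equation}
\label{eq:phi}
\phi(\lambda)=\sigma(\rho),\qquad \phi(\lambda+1)=\rho+\tfrac32+\sqrt{(\rho+\tfrac32)^2+2}<2\rho+3.38 .
\end{equation}

\begin{lemma}
\label{lemma:reach}
Let $(S,y)$ be a deviation of radius $r$, and let $\mu\ge\lambda$. If $d(x,z)\le\mu r$ for some $z\in W^+(S,y)$, then some $i\in S$ has $d(i,x)\le\phi(\mu)\,d(i,y)$.
\end{lemma}
\begin{proof}
Let $a$ attain the maximum, so that $\phi(\mu)=\rho+\mu/a=1+\mu+\lambda a$. We have $\lambda a\ge6/5$. Otherwise, as $\mu\ge\lambda\ge2$, we would get $\rho+\mu/a>1+5\mu/3>1+\mu+\lambda a$.

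If $d(y,z)\le\lambda ar$, take $i\in S$ with $d(i,y)=r$. Then $d(i,x)\le r+\lambda ar+\mu r=\phi(\mu)r$.

Otherwise $d(y,z)>\lambda ar\ge(1+\eta)r$, so $z\in W(S,y)$. Take $i\in S$ with $d(i,z)\le\rho\,d(i,y)$. Since $d(y,z)\le\lambda\,d(i,y)$, we have $d(i,y)>ar$. Hence $d(i,x)\le\rho\,d(i,y)+\mu r\le(\rho+\mu/a)\,d(i,y)$.
\end{proof}

\subsection{Attaining the Threshold}
\begin{theorem}
\label{thm:attain}
Let $b^*$ be the least value of $\max_iD_i(X)$ over $\rho$-proportional clusterings. In polynomial time, we can find a $\sigma(\rho)$-proportional clustering $X$ with $\max_iD_i(X)\le3b^*$. In particular, $\cost(X)\le3nc$.
\end{theorem}
\begin{proof}
Let $b$ be such that every ball $B(i,b)$, $i\in\N$, is nonempty. Consider two kinds of sets, each with an \emph{anchor} and a \emph{reach}. The ball $B(i,b)$ has any one of its members as anchor, and has reach $2b$. For a deviation of size $q$ and radius $r$, the set $W(S,y)$ has anchor $y$ and reach $\lambda r$. Every set lies within its reach of its anchor.

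Using (W4), repeatedly select a set of least reach that is disjoint from those already selected, and open its anchor. At the end, every set meets a selected set of no greater reach, namely the first selected set that it meets. So every set has a member within its own reach of an open center. This gives $D_i(X)\le3b$ for all $i$, and Lemma~\ref{lemma:reach} with $\mu=\lambda$ gives $\sigma(\rho)$-proportionality.

For $b=b^*$, the optimal clustering meets all the sets by (W1), so at most $k$ are selected. We try each distance $b$ in the instance and keep the smallest for which at most $k$ sets are selected. The last assertion holds because $b^*\le c$.
\end{proof}

Together with Theorem~\ref{thm:hard}, this locates the threshold exactly.

\begin{corollary}
Assume $\mathrm P\ne\mathrm{NP}$. There is a polynomial time algorithm with fairness factor $\tau$ and a cost factor polynomial in $n$ if and only if $\tau\ge\sigma(\rho)$.
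\end{corollary}

\subsection{Constant Cost near the Threshold}
We now reduce the cost factor. The parameter $s$ below is the number of points by which a coalition must exceed $q$.

\begin{theorem}
\label{thm:lp}
Given $\eta\in(0,1/5]$ and an integer $s\ge0$, we can find in polynomial time a clustering in which every center is $(1+\eta)\sigma(\rho)$-preferred by fewer than $q+s$ points, and whose cost is at most
\[
\left(10\,\sigma(\rho)+\frac{6\rho\lambda}{\eta}\cdot\frac{q+s-1}{s+1}\right)c .
\]
\end{theorem}

For rational $\epsilon\in(0,1]$, take $\eta=\epsilon/(3\lambda)$. With $s=0$, the last fraction is less than $n/k$. With $q+s=\lceil(1+\epsilon)n/k\rceil$, it is less than $(1+\epsilon)/\epsilon$. This yields the following.

\begin{corollary}
\label{cor:constant}
In polynomial time, we can find a $(\sigma(\rho)+\epsilon)$-proportional clustering of cost $O(n/(k\epsilon))\cdot c$. We can also find a clustering of cost $O(1/\epsilon^2)\cdot c$ that is $(\sigma(\rho)+\epsilon)$-proportional to $(1+\epsilon)$-deviations.
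\end{corollary}

The proof uses the linear program in Figure~\ref{fig:lp}. Here $w_j$ is the extent to which $j$ is open, $w_{ij}$ is the extent to which $i$ is assigned to $j$, and $b$ is a budget. We write $w(R)=\sum_{j\in R}w_j$ and $C_i=\sum_jd(i,j)w_{ij}$. By (W1), the program is feasible whenever $b\ge c$. We will not need to separate over all of the constraints~\eqref{lp:fair}, because the algorithm exposes a violated one whenever its analysis would fail.

\begin{figure}[h]
\begin{align}
&\textstyle\sum_{i\in\N}C_i\le b,\qquad w(\M)\le k \label{lp:budget}\\
&\textstyle\sum_{j'\in\M}w_{ij'}=1,\qquad 0\le w_{ij}\le w_j\le1 && \forall i\in\N,\ j\in\M \label{lp:assign}\\
&w(W(S,y))\ge1 && \text{for every deviation }(S,y) \label{lp:fair}
\end{align}
\caption{The linear program with budget $b$}
\label{fig:lp}
\end{figure}

Algorithm~\ref{alg:round} selects disjoint regions, opens a center in each, and then moves some of these centers to the middle of their regions. A move may be expensive. The algorithm avoids it when $w$ already has a full unit of opening close to $y$, by choosing a smaller region. In the remaining case, we will show that $w$ pays enough to cover the move.

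\begin{algorithm}[h]
\caption{Select, Round, and Recenter}
\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE a solution $w$ of~\eqref{lp:budget} and~\eqref{lp:assign}
\STATE $L\gets0$
\WHILE{some deviation with $|S|=q+s$ has $W^+(S,y)$ disjoint from $R_1\cup\dots\cup R_L$}
\STATE $L\gets L+1$; let $(S_L,y_L)$ be such a deviation of least radius $r_L$
\IF{$w(B(y_L,(1+\eta)r_L))\ge1$}
\STATE $R_L\gets B(y_L,(1+\eta)r_L)$, a \emph{narrow} region
\ELSE
\STATE $R_L\gets W(S_L,y_L)$, a \emph{wide} region
\ENDIF
\ENDWHILE
\STATE if Lemma~\ref{lemma:charge} finds a violated constraint, return that constraint
\STATE use Lemma~\ref{lemma:matroid} to find a clustering $X$ that meets every region
\STATE for each wide region $R_l$, replace one center of $X\cap R_l$ by $y_l$
\STATE return the resulting clustering $X'$
\end{algorithmic}
\end{algorithm}

The regions are disjoint and $y_l\in R_l$, so the loop runs at most $m$ times. Each iteration takes polynomial time by (W4). We need three lemmas.

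\begin{lemma}[Proved in Section~\ref{sec:charge}]
\label{lemma:charge}
After the loop, we can in polynomial time either find a constraint~\eqref{lp:fair} that $w$ violates, or conclude that $w(R_l)\ge1$ for every $l$ and
\[
\sum_{l:\,R_l\text{ wide}}r_l\le\frac{6\rho\,b}{\eta(s+1)} .
\]
\end{lemma}

\begin{lemma}
\label{lemma:matroid}
Suppose $w$ satisfies~\eqref{lp:budget} and~\eqref{lp:assign}, and $R_1,\dots,R_L\subseteq\M$ are disjoint sets with $w(R_l)\ge1$. In polynomial time, we can find a clustering of cost at most $8b$ that meets every $R_l$.
\end{lemma}
\begin{proof}
We use Swamy's rounding theorem for matroid median~\cite{Swamy}, in the case of a partition matroid. Suppose the centers are divided into parts with integer capacities, and some solution of~\eqref{lp:assign} of cost at most $b$ opens at most the capacity of each part. The theorem gives, in polynomial time, a set of centers that respects the capacities and costs at most $8b$.

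For $1\le l\le L$, let part $l$ be a copy of $R_l$ with capacity $1$. Let part $0$ be a copy of $\M$ with capacity $k-L\ge0$. For $j\in R_l$, give opening $w_j/w(R_l)$ to its copy in part $l$. Give all remaining opening to part $0$, and split the assignments in the same proportions. This respects the capacities and has the same cost. Apply the theorem, and open an arbitrary center in each part $l\ge1$ that is left empty.
\end{proof}

The third lemma shows that, if the final clustering is fair, only a few points per center suffer much from a move.

\begin{lemma}
\label{lemma:move}
Let $\tau\ge1$, and suppose that, given $X'$, every center is $\tau$-preferred by at most $\nu$ points. Then every clustering $X$ satisfies
\[
\cost(X')\le\tau\,\cost(X)+\nu\sum_{x\in X}d(x,X').
\]
\end{lemma}
\begin{proof}
Assign each point to a nearest center of $X$. Among the points assigned to $x$, all but at most $\nu$ have $D_i(X')\le\tau\,d(i,x)$. The others have $D_i(X')\le d(i,x)+d(x,X')$. Sum over all points.
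\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Suppose that Algorithm~\ref{alg:round} returns $X'$. A wide region $R_l$ lies within $\lambda r_l$ of $y_l\in X'$. A narrow region keeps its center from $X$, and has diameter at most $2(1+\eta)r_l$. In both cases, every member of $R_l$ is within $(1+\eta)\lambda r_l$ of $X'$.

Let $(S,y)$ be a deviation of size $q+s$ and radius $r$. When the loop ends, $W^+(S,y)$ meets some region. If $R_l$ is the first such region, then $(S,y)$ was eligible in iteration $l$, so $r_l\le r$. Apply Lemma~\ref{lemma:reach} with $\mu=(1+\eta)\lambda$. Since $\phi(\mu)\le(1+\eta)\sigma(\rho)$, some point of $S$ does not $(1+\eta)\sigma(\rho)$-prefer $y$. This is the fairness guarantee. Lemma~\ref{lemma:move} with $\nu=q+s-1$, together with Lemmas~\ref{lemma:charge} and~\ref{lemma:matroid}, now gives
\[
\cost(X')\le8(1+\eta)\sigma(\rho)\,b+(q+s-1)\,\lambda\cdot\frac{6\rho\,b}{\eta(s+1)} .
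\]

It remains to obtain a successful run with $b\le c$. For a given $b$, run the ellipsoid method~\cite{GLS} on the program in Figure~\ref{fig:lp}. At each queried point, check~\eqref{lp:budget} and~\eqref{lp:assign} directly, and if they hold, call Algorithm~\ref{alg:round}. Each query yields a violated constraint or a clustering. In polynomial time we therefore obtain a clustering or learn that the program is infeasible, and the latter cannot happen for $b\ge c$. Scale the distances to be integers. Binary search finds an integer $b\ge0$ that yields a clustering, such that either $b=0$ or the program with budget $b-1$ is infeasible. This $b$ is at most $c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:charge}}
\label{sec:charge}
Narrow regions have $w(R_l)\ge1$ by definition. For a wide region, this inequality is one of the constraints~\eqref{lp:fair}, and we return it if it is violated.

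Fix a wide region $R_l$. Let $A=B(y_l,(1+\eta)r_l)$, so that $w(A)<1$. Define
\[
\gamma_l=\frac{\eta r_l}{3\rho},\qquad T=\{i\in S_l: C_i<\gamma_l/2\}.
\]
We show that $|T|\ge q$ yields a violated constraint. For $i\in T$, Markov's inequality and $w_{ij}\le w_j$ give $w(B(i,\gamma_l))>1/2$. All of these balls lie in $A$, so any two of them intersect. Choose $i_0\in T$ and a center $y\in B(i_0,\gamma_l)$. Every $i\in T$ has $d(i,i_0)\le2\gamma_l$, and hence $d(i,y)\le3\gamma_l$. It follows that
\[
W(T,y)\subseteq\bigcup_{i\in T}B(i,\eta r_l)\subseteq A .
\]
Thus $w(W(T,y))<1$, and we return the constraint for the deviation $(T,y)$.

If no constraint is returned, then for each wide region at least $s+1$ points of $S_l$ have $C_i\ge\gamma_l/2$. By (W3), the sets $S_l$ of the wide regions are disjoint. Therefore
\[
b\ \ge\ \sum_{i\in\N}C_i\ \ge\ (s+1)\,\frac{\eta}{6\rho}\sum_{l:\,R_l\text{ wide}}r_l ,
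\]
which is the required bound. \qed

\subsection{Constant Cost with the Exact Coalition Size}
Our last algorithm has a constant cost factor for all $n/k$ and handles coalitions of size exactly $q$. With Theorem~\ref{thm:equal}, it shows that the best fairness factor in the setting of~\cite[Theorem~2]{CFLM}, for a constant cost factor, lies between $2\rho+1$ and $2\rho+3.4$.

\begin{theorem}
\label{thm:exact}
In polynomial time, we can find a $(2\rho+3.4)$-proportional clustering of cost $O(\rho)\cdot c$.
\end{theorem}
\begin{proof}
Let $\eta=1/100$. Run the loop of Algorithm~\ref{alg:round} with $s=0$, but always set $R_l=W^+(S_l,y_l)$. No fractional solution is needed for this. Every $\rho$-proportional clustering meets all the regions. So the polynomial size program consisting of~\eqref{lp:budget}, \eqref{lp:assign}, and the constraints $w(R_l)\ge1$ is feasible for $b=c$. Minimize $b$ and apply Lemma~\ref{lemma:matroid}, to get a clustering $X$ that meets every region and costs at most $8c$.

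Call $l$ \emph{moved} if $X$ misses $B(y_l,(1+\eta)r_l)$. For each moved $l$, replace a center of $X\cap R_l$ by $y_l$, and call the result $X'$. If $l$ is not moved, then $X'$ still meets this ball, because the ball is part of $R_l$. In either case, every member of $R_l$ is within $(\lambda+1+\eta)r_l$ of $X'$. As in the proof of Theorem~\ref{thm:lp}, Lemma~\ref{lemma:reach} shows that $X'$ is $\tau$-proportional for
\[
\tau=\phi(\lambda+1+\eta)\le\Big(1+\frac{\eta}{\lambda+1}\Big)\phi(\lambda+1)\le\phi(\lambda+1)+2\eta<2\rho+3.4,
\]
where the last two steps use~\eqref{eq:phi}.

If $l$ is moved, all $q$ points of $S_l$ have $D_i(X)\ge\eta r_l$. These sets are disjoint by (W3), so $q\sum_{l\text{ moved}}r_l\le\cost(X)/\eta$. Lemma~\ref{lemma:move} then gives $\cost(X')\le8(\tau+\lambda/\eta)\,c$.
\end{proof}

If we skip the moves and return $X$, each region has diameter at most $2\lambda r_l$, so the fairness factor is $\phi(2\lambda)$ and the cost factor is $8$. For $\rho=1$, this gives fairness factor $3+2\sqrt3<6.47$ at the cost factor of~\cite{CFLM}.

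\section{Conclusion and Open Directions}
Competing with the cheapest $\rho$-proportional clustering has a computational price in fairness, and with arbitrary feasible centers that price is $\sigma(\rho)$. For an exactly proportional benchmark it is $2+\sqrt5$, well above the factor $1+\sqrt2$ that suffices when cost is ignored.

Two gaps remain. First, near the threshold our cost factor is constant only for $(1+\epsilon)$-deviations or for bounded $n/k$. Without either condition, the best fairness factor compatible with constant cost lies between $\sigma(\rho)$ and $2\rho+3.4$. Second, when $\N\subseteq\M$, the threshold lies between $2\rho+1$ and $\sigma(\rho)$. Does the freedom to open centers at data points lower it, as it lowers the factor needed for existence~\cite{CDO1,CDO2}? It would also be interesting to find the threshold for Euclidean distances.

\begin{thebibliography}{99}
\small
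\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.
\bibitem{AGH} P.~Austrin, V.~Guruswami, and J.~H{\aa}stad. $(2+\varepsilon)$-Sat is NP-hard. \emph{SIAM J. Comput.}, 46(5), 2017.
\bibitem{BWZ} A.~Brandts, M.~Wrochna, and S.~\v{Z}ivn\'y. The complexity of promise SAT on non-Boolean domains. In \emph{ICALP}, 2020.
\bibitem{CFLP} R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{CFLM} X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{ICML}, 2019. arXiv:1905.03674.
\bibitem{CDO1} B.~Cookson, E.~Deltl, and Y.~Oh. Improved lower bounds for proportionally fair clustering. arXiv:2606.07285, 2026.
\bibitem{CDO2} B.~Cookson, E.~Deltl, and Y.~Oh. Optimally selecting representative agents from a metric space. arXiv:2608.29097, 2026.
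\bibitem{DKM} R.~Dabas, S.~Khuller, and M.~Maiti. Individually fair facility location. arXiv:2611.16138, 2026.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem{GJS} M.~Garey, D.~Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1(3), 1976.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HS} D.~Hochbaum and D.~Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{J. ACM}, 33(3), 1986.
\bibitem{JKL} C.~Jung, S.~Kannan, and N.~Lutz. A center in your neighborhood: Fairness in facility location. arXiv:1908.09041, 2019.
\bibitem{KKK} Y.~Kalayc{\i}, D.~Kempe, and V.~Kher. Proportional representation in metric spaces and low-distortion committee selection. In \emph{AAAI}, 2024.
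\bibitem{KP1} L.~Kellerhals and J.~Peters. Proportional fairness in clustering: A social choice perspective. In \emph{NeurIPS}, 2024.
\bibitem{KP2} L.~Kellerhals and J.~Peters. Proportional clustering, the $\beta$-plurality problem, and metric distortion. \emph{Oper. Res. Lett.}, 67, 2026. arXiv:2502.10068.
\bibitem{MV} S.~Mahabadi and A.~Vakilian. Individual fairness for $k$-clustering. In \emph{ICML}, 2020.
\bibitem{MS} E.~Micha and N.~Shah. Proportionally fair clustering revisited. In \emph{ICALP}, 2020.
\bibitem{Plesnik} J.~Plesn\'ik. A heuristic for the $p$-center problem in graphs. \emph{Discrete Appl. Math.}, 17(3), 1987.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
\bibitem{Swamy} C.~Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. \emph{ACM Trans. Algorithms}, 12(4), 2016. arXiv:1310.7834.
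\bibitem{VY} A.~Vakilian and M.~Yal\c{c}{\i}ner. Improved approximation algorithms for individually fair clustering. In \emph{AISTATS}, 2022.
\end{thebibliography}

\end{document}
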